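\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amscd,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}

\title[Local and global controllability without smoothness]{Local controllability implies global controllability for continuous systems with two-sided uniqueness}
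\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a control system on a connected finite-dimensional manifold, with a continuous right-hand side and with solutions that are unique forward and backward in time. Suppose that each state is interior either to the set that it can reach or to the set from which it can be reached. We prove that any state can then be steered to any other by a piecewise constant control. This weakens both the regularity and the local assumption in a theorem of Grasse and of Boscain, Cannarsa, Franceschi and Sigalotti. The proof replaces transversality by cohomological dimension. It also shows that local controllability implies controllability for families of flows on connected finite-dimensional metrizable spaces. This implication fails for flows on a Hilbert space, and it fails in $\R^3$ if solutions are only unique forward in time.
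\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} local controllability, controllability, nonsmooth systems, cohomological dimension}

\section{Introduction}

Let $M$ be a connected smooth manifold of finite dimension $n$, without boundary. We consider the control system
\begin{equation}\label{C}\tag{C}
\dot x=F(x,u(t)),\qquad x\in M,
\end{equation}
where $U$ is a nonempty subset of $\R^m$ and $F:M\times U\to TM$ is \emph{continuous}, with $F(x,a)\in T_xM$. The admissible controls form a class $\cU$ of measurable functions $u:[0,T]\to U$, $T\ge0$. This class contains the class $\cU_{pc}$ of piecewise constant functions, and is stable under concatenation and under restriction to subintervals (translated so as to start at $0$). Unless otherwise stated, we assume the following for every $u\in\cU$.
\begin{itemize}
\item[(H1)] For each compact $Q\subset M$, the function $t\mapsto\max_{x\in Q}|F(x,u(t))|$ is integrable.
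\item[(H2)] Two absolutely continuous solutions of \eqref{C} that are defined on the same interval and agree at one time agree at all earlier and later times.
\end{itemize}
The norm in (H1) comes from any Riemannian metric. Condition (H1) is automatic if $u$ takes values in a compact subset of $U$. For such controls, (H2) holds if $F$ is Lipschitz in $x$, or merely satisfies Osgood's condition in $x$, locally on $M\times U$.

A \emph{trajectory} is a solution $\gamma:[0,T]\to M$ of \eqref{C} for some $u\in\cU$. The \emph{attainable set} $\A_x$ consists of the endpoints of the trajectories starting at $x$, and the \emph{controllable set} to $x$ is $\A_x^-=\{y\in M\mid x\in\A_y\}$. The system is \emph{locally controllable} if $x\in\Int\A_x$ for all $x$, and \emph{controllable} if $\A_x=M$ for all $x$.

For smooth $F$, local controllability implies controllability. This follows from two results of Grasse \cite{Gr85,Gr95}, and a direct proof was given by Boscain, Cannarsa, Franceschi and Sigalotti \cite{BCFS}. That proof builds submanifolds of increasing dimension by flowing along transverse vector fields, and so depends on the differentiability of the flows. Our main result shows that no differentiability is needed. Moreover, the direction of time in the local assumption may vary from point to point.

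\begin{theorem}\label{thm:main}
Assume that $F$ is continuous, that \textup{(H1)} and \textup{(H2)} hold, and that
\begin{equation}\label{eq:mixed}
x\in\Int\A_x\ \cup\ \Int\A_x^-,\qquad\forall x\in M.
\end{equation}
Then \eqref{C} is controllable. In fact, given a dense subset $U_0$ of $U$, any state can be steered to any other by a piecewise constant control with values in $U_0$.
\end{theorem}

The method also applies when attainable sets have empty interior. Call \eqref{C} \emph{locally reversible} if, for every trajectory $\gamma:[0,T]\to M$ with $T>0$, there is $t\in[0,T)$ such that $\gamma(t)\in\A_{\gamma(T)}$. Every locally controllable system is locally reversible. Since no lower bound on $T-t$ is required, iterating this property need not bring us back to $\gamma(0)$. Nevertheless, $\gamma(0)$ is attainable from $\gamma(T)$.

\begin{theorem}\label{thm:rev}
Assume that $F$ is continuous and that \textup{(H1)} and \textup{(H2)} hold. If \eqref{C} is locally reversible, then $\A_x=\A_x^-$ for every $x\in M$. Moreover, given a dense subset $U_0$ of $U$, every point of $\A_x$ is reached from $x$ by a piecewise constant control with values in $U_0$.
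\end{theorem}

For piecewise constant controls, the manifold structure can be dropped as well. A nonempty family of continuous local flows on a space $X$ generates a system whose trajectories are the finite concatenations of forward orbit arcs. All the above notions make sense for such a system.

\begin{theorem}\label{thm:top}
Consider the system generated by a family of continuous local flows on a connected metrizable space $X$ of finite covering dimension. If it is locally reversible, then $\A_x=\A_x^-$ for all $x$. If it is locally controllable, then it is controllable. When $X$ is locally compact and the family is countable, condition \eqref{eq:mixed} on $X$ suffices for controllability.
\end{theorem}

Theorem~\ref{thm:main} also has a consequence for differential inclusions, which need not have convex values.

\begin{corollary}\label{cor:incl}
Let $\Omega\subset\R^n$ be open and connected, and let $G$ be a locally Lipschitz set-valued map on $\Omega$ with nonempty compact values in $\R^n$. If the inclusion $\dot x\in G(x)$ is locally controllable, then it is controllable.
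\end{corollary}

Section~\ref{sec:ex} examines the assumptions. In particular, neither half of (H2) can be omitted. For piecewise constant controls, forward uniqueness is enough to deduce controllability from local controllability when $n\le2$ (Appendix~\ref{app}), but not when $n=3$.

\subsection*{Key steps of the proof of Theorem~\ref{thm:main}}
Passing to a subset, we may assume that $U_0$ is countable. Let $\cV$ be the class of piecewise constant controls with values in $U_0$, and let $\B_x$ and $\B_x^-$ be the attainable and controllable sets for this class.

We call a set $S\subset M$ \emph{persistent} if every trajectory $\gamma:[0,T]\to M$, with any control in $\cU$, satisfies the following two conditions.
\begin{itemize}
\item[(P1)] If $\gamma(T)\in S$, then $\gamma(0)\in S$.
\item[(P2)] If $\gamma(0)\in S$, then $\gamma(t)\in S$ for all sufficiently small $t\in[0,T]$.
\end{itemize}
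The main step is the next lemma, which involves no controllability assumption.

\begin{lemma}\label{lem:core}
For every $x\in M$, the set $\B_x^-$ contains a nonempty persistent set.
\end{lemma}

To prove it, we take the largest degree $k$ in which a compact pair in $\B_x^-$ has nonzero cohomology, and consider the points at which such cohomology can be localized. Backward flows deform the pair inside $\B_x^-$. A small deformation cannot uncover one of these points, because its track would then carry cohomology in degree $k+1$. This gives (P2).

The second step is elementary: a trajectory can leave a persistent set only at a point of no return.

\begin{lemma}\label{lem:exit}
Let $S$ be persistent, and let $\gamma:[0,T]\to M$ be a trajectory with $\gamma(0)\in S$ and $\gamma(T)\notin S$. Then there is $\tau\in(0,T]$ such that $z=\gamma(\tau)$ satisfies $z\notin S$ and $\gamma([0,\tau))\cap\A_z=\emptyset$. In particular, $z\notin\Int\A_z$.
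\end{lemma}

The two lemmas yield Theorem~\ref{thm:rev}. Together with Baire's theorem, they also show that \eqref{eq:mixed} implies local controllability, and Theorem~\ref{thm:main} follows.

The passage from local to global controllability was studied by Bacciotti and Stefani \cite{BS83}. It was established by Kupka and Sallet \cite{KS83} on compact manifolds, and then in \cite{Gr85,Gr95,BCFS} without compactness. Grasse and Sussmann \cite{GS90} showed that a controllable smooth system is controllable by piecewise constant controls. To our knowledge, the earlier local-to-global theorems require vector fields of class at least $C^1$, and neither condition \eqref{eq:mixed} nor Theorem~\ref{thm:rev} has been considered, even for smooth systems.

Several ingredients of our proof have older sources. Maximizing a dimension inside a reachable set goes back to Krener \cite{Kr74}, and Lemma~\ref{lem:exit} adapts the critical-time argument of \cite{BCFS}. Section~\ref{sec:stable} is a relative version of classical arguments on homological dimension \cite{Al32} and homotopically stable points \cite{HP33,BJ52,Ku71}. We prove there the statements that we need.

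\section{On the role of the assumptions}\label{sec:ex}

None of the systems in this section is controllable; Table~\ref{tab} records the assumption that each one violates. Controls are piecewise constant throughout. When uniqueness fails, attainable sets are defined using all solutions. Note first that the right-hand side of \eqref{eq:mixed} cannot be enlarged to $\Int(\A_x\cup\A_x^-)$, as the equation $\dot x=1$ on $\R$ shows.

\begin{table}[ht]
\begin{tabular}{lll}
\toprule
Assumption that fails & State space & Example\\
\midrule
Condition \eqref{eq:mixed}, at a single point & $\R^2$ & \ref{ex:point}\\
Forward uniqueness & $\R$ & \ref{ex:back}\\
Backward uniqueness & $\R^3$ & \ref{ex:forw}\\
Finite dimension & $L^2(\R)$ & \ref{ex:hilbert}\\
\bottomrule
\end{tabular}
\medskip
\caption{Limits of Theorems~\ref{thm:main} and~\ref{thm:top}.}\label{tab}
\end{table}

\begin{example}[One exceptional point]\label{ex:point}
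Let $K=(-\infty,0]\times\{0\}$, and let $\rho:\R^2\to[0,1]$ be smooth with zero set $K$. Consider the vector fields
\[
(1,0),\qquad \pm x,\qquad \pm(\rho(x),0),\qquad\pm(0,\rho(x)).
\]
The set $\R^2\setminus K$ is forward invariant, and its points are mutually reachable. The points of $K\setminus\{0\}$ are mutually reachable too, and the constant field takes them through the origin into $\R^2\setminus K$. Thus $x\in\Int\A_x$ for every $x\ne0$, but $K$ cannot be reached from outside.
\end{example}

\begin{example}[Backward uniqueness is not enough]\label{ex:back}
On $\R$, the fields $\pm x$ and $\operatorname{sign}(x)|x|^{1/2}$ have unique solutions backward in time. We have $\A_0=\R$, while for $x\neq0$ the set $\A_x$ is the component of $\R\setminus\{0\}$ containing $x$. The system is therefore locally controllable and not controllable.
\end{example}

\begin{example}[Forward uniqueness is not enough]\label{ex:forw}
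We construct finitely many continuous vector fields on $\R^3$, with unique solutions forward in time, and a nonempty closed set $K\ne\R^3$ such that
\begin{equation}\label{eq:pin}
\A_x=\R^3\quad\text{for }x\in K,\qquad \A_x=\R^3\setminus K\quad\text{for }x\notin K.
\end{equation}
Such a system is locally controllable and not controllable.

Let $e=(0,0,1)$, and let $a_1,a_2,a_3$ be the vertices of a triangle with unit sides in the plane $\{x_3=0\}$. With indices modulo $3$, set $b_i=a_{i+1}-a_i$ and
\[
S_i=\{a_i+sb_i+ze\mid s\ge0,\ z\le s\},\qquad K=S_1\cup S_2\cup S_3.
\]
The plane sector $S_i$ has vertex $a_i$ and edges
\[
L_i=\{a_i+ze\mid z<0\},\qquad E_i=\{a_i+s(b_i+e)\mid s>0\}.
\]
The intersection $S_i\cap S_{i+1}=L_{i+1}\cup\{a_{i+1}\}$ lies in the relative interior of $S_i$. Removing it from that relative interior leaves a connected set $D_i$. The sets $D_i$, $E_i$, $L_i$, $\{a_i\}$ form a partition of $K$, and each $K\setminus D_i$ is closed. The complement of $K$ is invariant under upward translations. It is connected, since the height of $K$ is bounded above over bounded subsets of the horizontal plane.

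We first take the constant field $e$ and the locally Lipschitz fields
\begin{enumerate}
\item[(i)] $\pm\dist(x,K)\,v$, for $v$ in a fixed basis of $\R^3$;
\item[(ii)] $\pm\dist(x,K\setminus D_i)\,v$, for $v\in\{b_i,e\}$;
\item[(iii)] $-\dist(x,S_{i-1}\cup S_{i+1})\,(x-a_i)$;
\item[(iv)] $\min(x_3,0)\,e$.
\end{enumerate}
The local flows of (i)--(iv) preserve $K$ in both time directions, and hence preserve its complement. Indeed, (i) fixes $K$ pointwise, and (ii) fixes $K\setminus D_i$ and preserves $D_i$. The field (iii) fixes $S_{i\pm1}$ and preserves the cone $S_i$. Finally, (iv) acts only in $\{x_3<0\}$, where $K$ is a union of vertical half-lines reaching up to height $0$.

We add one field for each of the six pairs
\[
(p,v)=\bigl(a_i,(b_i+e)/\sqrt2\bigr),\qquad (p,v)=(a_i-e,b_i).
\]
Choose $r\in(0,1)$ so that $K$ coincides, in the ball of center $p$ and radius $r$, with a cone of vertex $p$. This cone contains the ray of direction $v$. Define $g(p)=0$ and
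\[
g(p+\varrho\omega)=-\sqrt\varrho\,(r-\varrho)_+\Bigl(1-\frac{|\omega-v|}{\varrho}\Bigr)_+\omega,\qquad \varrho>0,\ |\omega|=1,
\]
where $(\cdot)_+$ is the positive part. The field $g$ is continuous, and locally Lipschitz away from $p$. Since $|x-p|$ is nonincreasing along its solutions, they are unique forward in time. On the ray of direction $v$, points with $\varrho<r$ reach $p$ in finite time. On any other ray, $g$ vanishes for $\varrho\le|\omega-v|$, and $p$ is never reached. Consequently $\R^3\setminus K$ is forward invariant under $g$, and thus under the whole system.

By (i), the points of $\R^3\setminus K$ are mutually reachable. By (ii), so are those of each $D_i$. Every point of $E_i$ is reached from $D_i$ along $e$, and is steered to $a_i$ by (iii) followed by the field $g$ with $p=a_i$. The field $g$ with $p=a_i-e$ leads from $D_i$ to $a_i-e$. From there, $e$ and (iv) lead to every point of $L_i$, and $e$ leads from each of these to $a_i$. Finally, $e$ takes $a_i$ into $D_{i-1}$. Hence all points of $K$ are mutually reachable. Since $e$ also takes $E_i$ out of $K$, we obtain \eqref{eq:pin}.
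\end{example}

\begin{example}[Infinite dimension]\label{ex:hilbert}
Let $X=L^2(\R)$, and let $K$ be the closed subspace of functions vanishing on $(0,\infty)$. Consider the shift flow $(t,f)\mapsto f(\cdot-t)$ and the flows of the Lipschitz vector fields
\[
f\mapsto g\quad(g\in K),\qquad f\mapsto\dist(f,K)\,h\quad(h\in X).
\]
The connected open set $X\setminus K$ is forward invariant, and its points are mutually reachable. So are the points of $K$, and the shift takes some of them out of $K$. Thus $\A_f=X$ for $f\in K$, and $\A_f=X\setminus K$ otherwise. The system is locally controllable and not controllable.
\end{example}

\section{Proofs}

\subsection{Preliminaries}\label{sec:prelim}
We regard $M$ as a closed submanifold of some $\R^N$ and use the Euclidean norm. Local solutions of \eqref{C} exist by (H1) and Carath\'eodory's theorem \cite[Chapter~2]{CL55}. For a control $u$ on $[0,T]$ and $s,t\in[0,T]$, in either order, let $\Phi^u_{t,s}(y)$ be the value at time $t$ of the maximal solution equal to $y$ at time $s$, whenever it is defined.

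Given $u\in\cU$ on $[0,T]$ and a compact set $Q\subset M$, we measure the distance to $u$ of another control $w\in\cU$ on $[0,T]$ by
\[
d(w)=\int_0^T\max_{y\in Q}|F(y,w(t))-F(y,u(t))|\,dt.
\]
The following facts are standard.

\begin{lemma}\label{lem:cont}
Let $\gamma:[0,T]\to M$ be a trajectory with control $u$, and let $Q$ be a compact neighborhood of $\gamma([0,T])$.
\begin{enumerate}
\item[(a)] There are controls $v_j\in\cV$ on $[0,T]$ with $d(v_j)\to0$.
\item[(b)] For every $\eps>0$ there is $\delta>0$ with the following property. If $d(w)<\delta$, $s\in[0,T]$ and $|y-\gamma(s)|<\delta$, then $\Phi^w_{t,s}(y)$ is defined and $|\Phi^w_{t,s}(y)-\gamma(t)|<\eps$ for all $t\in[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $t\mapsto F(\cdot,u(t))|_Q$ is integrable with values in the separable Banach space $C(Q,\R^N)$. Its values lie in the closure of the set $E=\{F(\cdot,a)|_Q\mid a\in U_0\}$. It is therefore an $L^1$-limit of simple functions with values in $E$, and hence of step functions with values in $E$.

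(b) We may assume that $Q$ contains the closed $\eps$-neighborhood of $\gamma([0,T])$ in $M$. Suppose that the claim fails. Then there are controls $w_j$ with $d(w_j)\to0$, times $s_j,t_j$, and corresponding solutions $\gamma_j$ that stay in $Q$ between $s_j$ and $t_j$, such that
\[
|\gamma_j(s_j)-\gamma(s_j)|\to0,\qquad|\gamma_j(t_j)-\gamma(t_j)|=\eps.
\]
Extend $\gamma_j$ by constants outside the interval with endpoints $s_j,t_j$. The resulting curves are equicontinuous, by (H1) and because $d(w_j)\to0$. Along a subsequence, $s_j\to s$, $t_j\to t$, and $\gamma_j\to\eta$ uniformly. Passing to the limit in the integral equation, we see that $\eta$ solves \eqref{C} with control $u$ between $s$ and $t$. But $\eta(s)=\gamma(s)$ and $\eta(t)\ne\gamma(t)$, which contradicts (H2).
\end{proof}

\begin{remark}\label{rem:flow}
We shall use three further facts.

(a) Applying Lemma~\ref{lem:cont}(b) on subintervals, with $w=u$, shows that $(t,s,y)\mapsto\Phi^u_{t,s}(y)$ is continuous and that its domain is open in $[0,T]^2\times M$. Thus $\Phi^u_{t,s}$ is a homeomorphism between open sets, with inverse $\Phi^u_{s,t}$. In particular, if $x\in\Int\A_x$ then $\A_x$ is open, being the union of the images of $\Int\A_x$ under the maps $\Phi^u_{T,0}$.

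(b) The system defined by $-F$, with time-reversed controls, satisfies the same assumptions as \eqref{C}. Its attainable sets are the sets $\A_x^-$. Each general statement therefore has a time-reversed version.

(c) The sets $\B_x$ and $\B_x^-$ are countable unions of compact sets. Indeed, there are countably many finite sequences in $U_0$. For a sequence of length $\ell$, the endpoint is a continuous function of the $\ell$ durations, defined on a relatively open subset of $[0,\infty)^\ell$.
\end{remark}

\subsection{Stable points of compact pairs}\label{sec:stable}
A \emph{compact pair} $(C,A)$ consists of a compact metrizable space $C$ and a closed, possibly empty, subset $A$. We write $H^j(C,A)$ for its \v Cech cohomology with integer coefficients. Besides functoriality and homotopy invariance, we use the following properties; see \cite[Chapters~IX and~X]{ES52}.
\begin{itemize}
\item \emph{Exactness.} For compact sets $A\subset B\subset C$, the sequence
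\[
H^j(C,B)\to H^j(C,A)\to H^j(B,A)\to H^{j+1}(C,B)
\]
is exact.
\item \emph{Excision.} For compact subsets $B,D$ of a metrizable space, the restriction $H^j(B\cup D,D)\to H^j(B,B\cap D)$ is an isomorphism.
\item \emph{Continuity.} If $B$ is the intersection of a chain of compact sets $B_\lambda\supset A$, then $H^j(B,A)$ is the direct limit of the groups $H^j(B_\lambda,A)$.
\item \emph{Dimension.} $H^j(C,A)=0$ when $j$ exceeds the covering dimension of $C$.
\end{itemize}

Fix a nonempty set $K\subset M$, not necessarily closed. Let $k$ be the largest integer such that $H^k(C,A)\ne0$ for some compact pair with $C\subset K$. It exists, and $0\le k\le n$, because $K$ contains a point and compact subsets of $M$ have dimension at most $n$.

For any compact pair $(C,A)$ and any open subset $V$ of $C$ disjoint from $A$, inclusion induces a homomorphism
\[
j_V:H^k(C,C\setminus V)\to H^k(C,A).
\]
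We call $p\in C\setminus A$ \emph{stable} if $j_V\ne0$ for every such $V$ containing $p$, and we write $\Sigma(C,A)$ for the set of stable points. If $V'\subset V$, then $j_{V'}$ factors through $j_V$, so it is enough to test a basis of neighborhoods of $p$. Homeomorphisms of pairs preserve stable points.

\begin{lemma}\label{lem:stable}
\textup{(a)} The set $\Sigma(C,A)$ is closed in $C\setminus A$.

\textup{(b)} If $p\in\Sigma(C,A)$, then every neighborhood of $p$ in $C$ contains a compact pair $(C',A')$ with $p\in\Sigma(C',A')$.

\textup{(c)} Some compact pair contained in $K$ has a stable point.
\end{lemma}

\begin{proof}
(a) If $j_V=0$, then no point of the open set $V$ is stable.

(b) Let $W\subset C\setminus A$ be an open neighborhood of $p$ whose closure lies in the given neighborhood. Set $C'=\cl W$ and $A'=C'\setminus W$. For $V$ open with $p\in V\subset W$, the nonzero map $j_V$ factors through
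\[
H^k(C,C\setminus V)\to H^k(C,C\setminus W).
\]
This map is therefore nonzero. Excision identifies it with $H^k(C',C'\setminus V)\to H^k(C',A')$.

(c) Take $C\subset K$ and a nonzero class $\alpha\in H^k(C,A)$. By continuity and Zorn's lemma, there is a minimal compact set $B$, with $A\subset B\subset C$, such that $\alpha$ restricts to a nonzero class $\beta\in H^k(B,A)$. Necessarily $B\ne A$. Let $V$ be a nonempty open subset of $B$ disjoint from $A$. By minimality, $\beta$ restricts to zero in $H^k(B\setminus V,A)$. By exactness, it comes from $H^k(B,B\setminus V)$. Hence $\Sigma(B,A)=B\setminus A$.
\end{proof}

The maximality of $k$ enters in the next lemma.

\begin{lemma}\label{lem:deform}
Let $(C,A)$ be a compact pair, and let $h:[0,t]\times C\to K$ be continuous, with $h_s=h(s,\cdot)$ injective for every $s$. If $p\in h_0(\Sigma(C,A))$ and $p\notin h([0,t]\times A)$, then $p\in h_t(\Sigma(C,A))$.
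\end{lemma}

\begin{proof}
The sets $Y=h([0,t]\times C)$ and $Z=h([0,t]\times A)$ form a compact pair in $K$. Let $V$ be an open neighborhood of $p$ in $Y$ disjoint from $Z$, and put $V_s=h_s^{-1}(V)$. For each $s$, the diagram
\[
\begin{CD}
H^k(Y,Y\setminus V) @>>> H^k(Y,Z)\\
@V{h_s^*}VV @VV{h_s^*}V\\
H^k(C,C\setminus V_s) @>{j_{V_s}}>> H^k(C,A)
\end{CD}
\]
commutes. We claim that its left arrow is surjective. Let $Y_s=h_s(C)\cup(Y\setminus V)$. Since $h_s$ is an embedding, excision identifies the left arrow with the first map of the exact sequence
\[
H^k(Y,Y\setminus V)\to H^k(Y_s,Y\setminus V)\to H^{k+1}(Y,Y_s).
\]
The last group is zero by the choice of $k$, which proves the claim.

The image of $j_{V_s}$ is thus the image of the composite of the top and right arrows. By homotopy invariance, it does not depend on $s$. It is nonzero for $s=0$, since $V_0$ contains a stable point. Hence $j_{V_t}\ne0$, and in particular $V_t\ne\emptyset$.

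As $V$ is arbitrarily small and $h_t(C)$ is compact, we have $p=h_t(q)$ for some $q\in C\setminus A$. As $V$ varies, the sets $V_t$ form a basis of neighborhoods of $q$. Therefore $q$ is stable.
\end{proof}

\subsection{Persistent subsets of controllable sets}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Apply Section~\ref{sec:stable} to $K=\B_x^-$, which contains $x$. Note that
\begin{equation}\label{eq:inv}
\Phi^v_{0,s}(y)\in K\qquad\text{if }v\in\cV,\ y\in K,\text{ and the left-hand side is defined.}
\end{equation}
Let $P$ be the union of the sets $\Sigma(C,A)$ over all compact pairs contained in $K$. Then $P\subset K$, and $P\ne\emptyset$ by Lemma~\ref{lem:stable}(c). We verify (P1) and (P2) for a trajectory $\gamma:[0,T]\to M$ with control $u$. We may assume that $T>0$.

\smallskip
\emph{Step 1: both properties when $u\in\cV$.}
Suppose that $\gamma(T)\in\Sigma(C,A)$ with $C\subset K$. By Lemma~\ref{lem:stable}(b), we can take $C$ inside the domain of $\Phi^u_{0,T}$. By \eqref{eq:inv}, this map sends $(C,A)$ homeomorphically onto a pair in $K$, of which $\gamma(0)$ is a stable point. This proves (P1).

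Now suppose that $p=\gamma(0)\in\Sigma(C,A)$ with $C\subset K$. By compactness, there is $\eps\in(0,T]$ such that
\begin{equation}\label{eq:eps}
\Phi^u_{0,s}\text{ is defined on }C\quad\text{and}\quad p\notin\Phi^u_{0,s}(A),\qquad\forall s\in[0,\eps].
\end{equation}
In view of \eqref{eq:inv}, Lemma~\ref{lem:deform} applies to $h_s=\Phi^u_{0,s}|_C$. It gives $p\in\Phi^u_{0,t}(\Sigma(C,A))$ for $t\le\eps$, that is,
\begin{equation}\label{eq:stay}
\Phi^u_{t,0}(p)\in\Sigma(C,A),\qquad\forall t\in[0,\eps].
\end{equation}
This proves (P2). Observe that \eqref{eq:stay} holds for every $\eps$ satisfying \eqref{eq:eps}.

\smallskip
\emph{Step 2: property \textup{(P2)} when $u\in\cU$.}
Let $p=\gamma(0)\in\Sigma(C,A)$ with $C\subset K$, and let $Q$ be a compact neighborhood of $C\cup\gamma([0,T])$. Choose $r>0$ such that $|a-p|>r$ for all $a\in A$ and such that the closed $r$-neighborhood of $C$ in $M$ lies in $Q$. Then choose $\eps\in(0,T]$ with
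\[
\int_0^\eps\max_{y\in Q}|F(y,u(t))|\,dt<r/2.
\]
Take $v_j\in\cV$ with $d(v_j)\to0$ and $d(v_j)<r/2$. A solution with control $v_j$ that lies in $C$ at some time in $[0,\eps]$ is defined on all of $[0,\eps]$, and has length less than $r$ there. So \eqref{eq:eps} holds for every $v_j$, with the same $\eps$.

By Step~1, for $t\in[0,\eps]$ the points $\Phi^{v_j}_{t,0}(p)$ belong to
\[
\Sigma(C,A)\cap\{y\mid|y-p|\le r\}.
\]
This set is compact by Lemma~\ref{lem:stable}(a), and the points converge to $\gamma(t)$ by Lemma~\ref{lem:cont}(b). Hence $\gamma(t)\in P$ for all $t\in[0,\eps]$.

\smallskip
\emph{Step 3: property \textup{(P1)} when $u\in\cU$.}
Suppose that $p=\gamma(T)\in P$. We show that a control in $\cV$ close to $u$ also steers $\gamma(0)$ into $P$.

Fix a compact neighborhood $Q$ of $\gamma([0,T])$. By Lemma~\ref{lem:cont}(b), there is $\delta_0>0$ such that $\Phi^w_{0,T}$ is defined on the open ball of $M$ with center $p$ and radius $\delta_0$ whenever $d(w)<\delta_0$. By Lemma~\ref{lem:stable}(b), we have $p\in\Sigma(C,A)$ for a pair contained both in this ball and in $K$. Since $p\notin A$, Lemma~\ref{lem:cont}(b) also gives $\delta\in(0,\delta_0)$ such that
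\begin{equation}\label{eq:avoid}
\Phi^w_{T,0}(y)\text{ is defined and lies outside }A\qquad\text{if }d(w)<\delta\text{ and }|y-\gamma(0)|<\delta.
\end{equation}

Fix $v\in\cV$ with $d(v)<\delta/2$, and take $v_j\in\cV$ with $d(v_j)\to0$ and $d(v_j)<\delta/2$. The points $y_j=\Phi^{v_j}_{0,T}(p)$ converge to $\gamma(0)$, so we may assume that $|y_j-\gamma(0)|<\delta$. For fixed $j$ and $s\in[0,T]$, let $w_s\in\cV$ be equal to $v$ on $[0,s]$ and to $v_j$ on $(s,T]$. Then $d(w_s)\le d(v)+d(v_j)<\delta$. The maps
\[
h_s=\Phi^{w_s}_{0,T}|_C=\Phi^v_{0,s}\circ\Phi^{v_j}_{s,T}|_C,\qquad s\in[0,T],
\]
thus form a homotopy of embeddings of $C$, with values in $K$ by \eqref{eq:inv}. We have $y_j=h_0(p)$, and $y_j\notin h_s(A)$ for all $s$ by \eqref{eq:avoid}. Lemma~\ref{lem:deform} yields $y_j\in h_T(\Sigma(C,A))$, that is,
\[
\Phi^v_{T,0}(y_j)\in\Sigma(C,A).
\]
As $j\to\infty$, these points converge to $\Phi^v_{T,0}(\gamma(0))$, which lies outside $A$ by \eqref{eq:avoid}. By Lemma~\ref{lem:stable}(a), the limit belongs to $\Sigma(C,A)\subset P$. Applying Step~1 to $v$, we conclude that $\gamma(0)\in P$.
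\end{proof}

\subsection{Symmetry of reachability for locally reversible systems}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
Properties (P1) and (P2), applied to restrictions of $\gamma$, show that $\gamma^{-1}(S)=[0,\tau)$ for some $\tau\in(0,T]$. Since $z=\gamma(\tau)\notin S$, property (P1) gives $\A_z\cap S=\emptyset$. Hence $\A_z$ misses $\gamma([0,\tau))$, whose closure contains $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Fix $x\in M$, and let $P\subset\B_x^-$ be given by Lemma~\ref{lem:core}. By Lemma~\ref{lem:exit} and local reversibility, no trajectory leaves $P$. The points of $P$ can be steered to $x$, so $x\in P$, and then $\A_x\subset P$. Also $\A_x^-\subset P$, by (P1). Thus
\[
\A_x\cup\A_x^-\subset\B_x^-\subset\A_x^-,\qquad\forall x\in M.
\]
The inclusions $\A_x\subset\A_x^-$ say that reachability is symmetric, so $\A_x=\A_x^-$. Finally, if $y\in\A_x$, then $x\in\A_y^-=\B_y^-$, that is, $y\in\B_x$.
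\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
M_+=\{x\mid x\in\Int\A_x\},\qquad M_-=\{x\mid x\in\Int\A_x^-\},
\]
so that $M=M_+\cup M_-$. This assumption is unchanged by time reversal. We first claim that
\begin{equation}\label{eq:M}
M_-=\{x\mid\Int\A_x^-\ne\emptyset\},\qquad M_+=\{x\mid\Int\A_x\ne\emptyset\}.
\end{equation}
The set $S=\Int\A_x^-$ is persistent: (P2) holds because it is open, and (P1) follows from the continuity of $\Phi^u_{T,0}$. Suppose that $S\ne\emptyset$ and $x\notin S$. Lemma~\ref{lem:exit}, applied to a trajectory from $S$ to $x$, gives $z\in\A_x^-$ with $z\notin S$ and $z\notin M_+$. Then $z\in M_-$, so $z\in\Int\A_z^-\subset S$, a contradiction. This proves the first equality, and the second follows by time reversal.

By \eqref{eq:M}, a trajectory that ends in $M_+$ lies entirely in $M_+$. Let $x\in M$ and $y\in\A_x\cap M_+$, and take $P\subset\B_x^-$ as in Lemma~\ref{lem:core}. There is a trajectory that starts in $P$, passes through $x$ and ends at $y$. It lies in $M_+$, so Lemma~\ref{lem:exit} forces $y\in P$. Together with time reversal, this shows that
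\begin{equation}\label{eq:incl}
\A_x\cap M_+\subset\B_x^-,\qquad\A_x^-\cap M_-\subset\B_x,\qquad\forall x\in M.
\end{equation}

Next we prove that $M_+\subset M_-$. Let $x\in M_+$, so that $\A_x$ is open. By \eqref{eq:M}, it suffices to show that $\B_x^-$ has an interior point. If $\A_x\subset M_+$, this follows from \eqref{eq:incl}. Otherwise, choose $z\in\A_x\setminus M_+$. Then $z\in M_-$, and the open set $W=\A_x\cap\Int\A_z^-$ contains $z$. By \eqref{eq:incl},
\[
W=(W\cap M_+)\cup(W\cap M_-)\subset\B_x^-\cup\B_z.
\]
By Remark~\ref{rem:flow}(c) and Baire's theorem, one of $\B_x^-$ and $\B_z$ has an interior point. The set $\B_z\subset\A_z$ has none, by \eqref{eq:M}, since $z\notin M_+$. Hence $\B_x^-$ has one.

It follows that $M_-=M$ and, by time reversal, that $M_+=M$. The system is thus locally controllable, and therefore locally reversible. By Theorem~\ref{thm:rev}, the sets $\A_x=\B_x$ form a partition of $M$. They are open and $M$ is connected, so $\B_x=M$ for every $x$.
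\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
By a continuous local flow we mean a continuous map $\psi$ from an open subset of $\R\times X$ to $X$ with the following properties. The domain $I_x$ of $\psi(\cdot,x)$ is an interval containing $0$, and $\psi(0,x)=x$. For $s\in I_x$, one has $I_{\psi(s,x)}=I_x-s$ and $\psi(t,\psi(s,x))=\psi(t+s,x)$.

Let $\cU=\cV$ be the class of piecewise constant functions with values in the given family. The maps $\Phi^u_{t,s}$ are finite compositions of local flows. Hence the conclusions of Remark~\ref{rem:flow}(a) and (b) hold, and that of (c) holds if the family is countable.

Section~\ref{sec:stable} uses only that the state space is metrizable and that its compact subsets have bounded dimension. Step~1 of the proof of Lemma~\ref{lem:core} uses in addition only Remark~\ref{rem:flow}(a), and Steps~2 and~3 are not needed because $\cU=\cV$. So Lemmas~\ref{lem:core} and~\ref{lem:exit} hold on $X$, and the proof of Theorem~\ref{thm:rev} gives the first assertion. If the system is locally controllable, the sets $\A_x$ then form a partition of $X$ into open sets, which gives the second assertion. Finally, a locally compact metrizable space is a Baire space, so the proof of Theorem~\ref{thm:main} gives the third.
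\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:incl}]
We use two classical results. First, since $\co G$ is locally Lipschitz with nonempty compact convex values, there is a locally Lipschitz map $F:\Omega\times\R^n\to\R^n$ such that $F(x,a)\in\co G(x)$ for all $a$, and $F(x,a)=a$ when $a\in\co G(x)$. One can take the Steiner point of the intersection of $\co G(x)$ with the closed ball of center $a$ and radius $2\dist(a,\co G(x))$; see \cite[Chapter~9]{AF90}. Second, by the Filippov--Wa\.zewski theorem \cite[Chapter~10]{AF90}, every solution of $\dot x\in-\co G(x)$ on a compact interval is a uniform limit of solutions of $\dot x\in-G(x)$ with the same initial point.

Each solution $\gamma$ of $\dot x\in G(x)$ on a compact interval is a trajectory of \eqref{C} with the bounded measurable control $u=\dot\gamma$. Hence \eqref{C}, with bounded measurable controls, is locally controllable. It is controllable by Theorem~\ref{thm:main}.

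Fix $y\in\Omega$, and let $K$ be the set of points from which the original inclusion can reach $y$. Every point of $\Omega$ is joined to $y$ by a solution of $\dot x\in\co G(x)$. Reversing time and using the second result, we see that $K$ is dense. It is also closed: if $x\notin K$, the attainable set of the inclusion from $x$ is a neighborhood of $x$ disjoint from $K$. Thus $K=\Omega$.
\end{proof}

\appendix
\section{Forward uniqueness in dimension at most two}\label{app}

We show here that, for piecewise constant controls, the dimension in Example~\ref{ex:forw} is the smallest possible.

\begin{proposition}
Assume that $n\le2$, that $\cU=\cU_{pc}$, and that $F$ is continuous. In place of \textup{(H2)}, assume only that solutions are unique forward in time. If \eqref{C} is locally controllable, then it is controllable.
\end{proposition}

\begin{proof}
We may suppose that $n\ge1$. For $s=0$, the proof of Lemma~\ref{lem:cont}(b) uses only forward uniqueness, so the maps $\Phi^u_{T,0}$ are continuous on open domains. As in \cite{BCFS}, it follows that each $\cl\A_x$ is forward invariant, hence open, hence equal to $M$.

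Fix $y\in M$ and let $K=\A_y^-$. This set is closed, as in the proof of Corollary~\ref{cor:incl}. If it has an interior point, then it meets every $\A_x$, so $K=M$. We therefore suppose that $\Int K=\emptyset$ and seek a contradiction.

Let $z\in K$. Some field $F(\cdot,a)$ is nonzero at $z$, since otherwise $\A_z=\{z\}$. By Peano's theorem, it has a nonconstant solution ending at $z$, and this solution lies in $K$. For $n=1$, this already contradicts $\Int K=\emptyset$.

Let $n=2$. The solution just found meets the neighborhood $\A_z$ of $z$ at a point $z'\ne z$. A trajectory from $z$ to $z'$ lies in $K$. By forward uniqueness, its first nonconstant arc follows a field that does not vanish at $z$. Extending this arc backward and then shortening it, we obtain an embedded open $C^1$ arc $J\subset K$ through $z$.

Every field $F(\cdot,a)$ is tangent to $J$. Indeed, near a point of transversality all points on one side of $J$ would flow into $J$, and $K$ would have an interior point. By Peano's theorem on $J$ and forward uniqueness, every trajectory from $z$ stays in $J$ for a short time. Since $z\in K$ is arbitrary and $K$ is closed, $K$ is forward invariant. By local controllability it is then open, a contradiction.
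\end{proof}

\end{document}
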